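# Sharp Regret Rates for Thompson Sampling with Progressive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-term reward can often be forecast from outcomes that arrive well before it. Zhang et al. (2026) call this *progressive feedback*. They bound the per-batch regret of a rounded variant of Thompson sampling by the square root of a posterior variance, plus a rounding error. We show that the correct dependence on this variance is linear, and that no rounding is needed. With $K$ items, $n\ge K$ earlier users and a bounded signal-to-noise ratio per user, ordinary Thompson sampling is within a constant factor of a learner who observes every item on a $1/\kappa$ fraction of the users. Here $\kappa$ has order $K\log n/\log K+\log^2 n$. We prove that this order is sharp for Thompson sampling over arbitrary batch schedules, and that no policy improves on the linear dependence. We also obtain linear rates when items have features.

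## 1 Introduction

A recommender system that optimizes two-month engagement cannot wait two months to judge a new item. It has to act on partial trajectories. Two things then limit it: some outcomes have not yet occurred, and each user tries only one item. A regret bound should tell us what each limitation costs.

Zhang et al. (2026) introduced a Gaussian model of this problem. For $K$ items and batches of $m$ users, their main theorem bounds the Bayesian regret in batch $t$ by

$$\sqrt{2K\log K\;\mathbb E[B_t(Z_a)]}+O(\epsilon_{\rm rnd}).\tag{1}$$

Here $B_t(Z_a)$ bounds the variance that would remain in an item's mean reward if every earlier user had tried it. It is proportional to $e^{-2\,\mathrm{VoPF}}$, where VoPF is their *Value of Progressive Feedback*.

This leaves three questions. First, (1) concerns a rounded algorithm, which needs $m\ge 2K$ and has an error term $\epsilon_{\rm rnd}=K/m$ that does not decay with time. What holds for Thompson sampling itself? Second, the factor $K$ multiplies all of the variance, including the part that more exploration could not remove. Is that necessary? Third, is the square root the right rate? We answer all three.

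### 1.1 Contributions

**A linear rate for the unrounded algorithm.** We bound the regret of ordinary Thompson sampling, at every batch and for any batch sizes, by a quantity linear in the full-feedback variance (Theorems 1 and 3). The gain from progressive feedback is therefore $e^{-2\,\mathrm{VoPF}}$, where (1) gives $e^{-\mathrm{VoPF}}$.

**Separate costs for delay and exploration.** In Theorem 1, bandit feedback only reduces the effective number of users. Uncertainty caused by delay is not inflated. As a result, we determine the large-batch limit of the regret exactly.

**Matching lower bounds.** Every policy has regret at least linear in the same variance. We also determine, up to a universal constant, the worst-case price that Thompson sampling pays for bandit feedback (Theorem 2).

## 2 Related Work

**Progressive and delayed feedback.** To our knowledge, (1) is the best previous per-batch bound in this model. Its proof builds on Qin and Russo (2023), who use inverse propensity weights to control the posterior variance of the optimal arm. We borrow that idea. Wu and Wager (2022) and Kalkanli and Özgür (2021) study the cumulative regret of Thompson sampling with delayed or batched rewards, without intermediate outcomes.

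**Fast Bayesian rates.** With immediate rewards, Lai (1987) showed that the optimal cumulative Bayesian regret has order $\log^2 n$. Komiyama et al. (2021) showed that the optimal Bayesian simple regret has order $1/n$. Both results are asymptotic, and both are driven by the prior density of a tie for the best arm. That density is central here too. Atsidakou et al. (2023) give finite-time logarithmic bounds for BayesUCB and note that their argument does not directly cover Thompson sampling.

**Comparisons with optimal policies.** Sellke and Valiant (2026) prove that Thompson sampling with immediate feedback makes at most twice as many expected mistakes as any policy. That criterion is cumulative and ignores the size of a mistake. Singhvi et al. (2026) find a limiting regret proportional to posterior variance in a high-dimensional contextual model, where all policies learn at the same leading rate. Their formulas have the same form as our full-feedback benchmarks.

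**What is different here.** Our bounds are non-asymptotic, hold in each batch, and allow any pattern of deterministic delays. The main new step is to control inverse propensities *conditionally on a tie for the best item*. The martingale identity used in earlier analyses does not hold under this conditioning.

## 3 Problem Formulation

We use the model of Zhang et al. (2026), except that batch sizes may vary. There are $K\ge2$ items. Item $a$ has an observed feature $Z_a$ in a finite set and a latent vector $\theta_a\in\mathbb R^J$.

**Assumption 1 (Gaussian outcomes).** The pairs $(Z_a,\theta_a)$ are i.i.d., with $\theta_a\mid (Z_a=z)\sim N(\mu_z,\Sigma_z)$. Given these pairs, the potential outcomes $Y_u(a)\sim N(\theta_a,V_{Z_a})$ are independent over users and items. All $\Sigma_z$ and $V_z$ are invertible. The reward of an outcome $y$ is $r_0+r^\top y$, with $r\ne0$.

This assumption is in force throughout. Write $X_a=r_0+r^\top\theta_a$ for the mean reward, $\sigma_a^2=r^\top\Sigma_{Z_a}r$ for its prior variance, and $A^*=\arg\max_aX_a$. Let $\gamma$ be any number with
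$$\Sigma_z\preceq\gamma V_z\quad\text{for all }z.$$
Such a number always exists. It measures the signal-to-noise ratio of a single user.

Batch $t$ contains a deterministic number $m_t\ge1$ of users. Let $n_t=\sum_{\tau<t}m_\tau$, with $n_t=0$ for $t\le1$. Outcome $j$ has delay $d_j$, where $0\le d_1\le\dots\le d_J=d_{\max}$. The history $\mathcal H_t$ contains the features, the earlier actions $A_u$, and, for each $j$, the outcome $Y_u^{(j)}(A_u)$ of the first $n_{t-d_j}$ users. The Bayesian regret of a policy $\pi$ in batch $t$ is
$$\mathcal R_t(\pi)=\frac1{m_t}\sum_{u\text{ in batch }t}\mathbb E[X_{A^*}-X_{A_u}].$$

The letters $c,C$ denote positive universal constants that may change between lines. Put
$$\omega=\sqrt{2\log K},\qquad L_t=\log\big(K(n_t+1)\big).$$
Let $M_K$ be the expected maximum of $K$ independent standard normals. It satisfies $c\,\omega\le M_K\le\omega$.

## 4 Algorithm Overview

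Let $\ell_1^\top,\dots,\ell_J^\top$ be the rows of the inverse of the lower triangular Cholesky factor of $V_z$, so that $\sum_j\ell_j\ell_j^\top=V_z^{-1}$. For $N\in[0,\infty)^J$, define
$$F_z(N)=r^\top\Big(\Sigma_z^{-1}+\sum_jN_j\ell_j\ell_j^\top\Big)^{-1}r.$$
Given $\mathcal H_t$, the $X_a$ are independent normals $N(\mu_{t,a},s_{t,a}^2)$. The variance is $s_{t,a}^2=F_{Z_a}(N)$, where $N_j$ counts the recommendations of $a$ among the first $n_{t-d_j}$ users (Zhang et al., 2026, Appendix B).

For each user, Thompson sampling draws a fresh posterior sample and recommends its best item. It thus picks $a$ with probability
$$p_{t,a}=\mathbb P(A^*=a\mid\mathcal H_t).$$
This is Algorithm 1 of Zhang et al.; bound (1) concerns their Algorithm 2. We write $\mathcal R_t$ for the regret of Thompson sampling.

## 5 Theoretical Guarantee

Our bounds use the *thinned full-feedback variance*
$$v_t(\lambda,z)=F_z(\lambda n_{t-d_1},\dots,\lambda n_{t-d_J}).$$
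This is the variance left at time $t$ for an item shown to a fraction $\lambda$ of every batch. It does not depend on the policy. It is nonincreasing in $\lambda$, and
$$v_t(\lambda,z)\le v_t(1,z)/\lambda\qquad(0<\lambda\le1).\tag{2}$$

In this notation, the quantities of Zhang et al. are
$$\mathrm{VoPF}(t,z)=\frac12\log\frac{F_z(n_{t-d_{\max}}\mathbf 1)}{v_t(1,z)},\qquad B_t(z)=\frac{e^{-2\,\mathrm{VoPF}(t,z)}}{(r^\top\Sigma_zr)^{-1}+n_{t-d_{\max}}/(r^\top V_zr)}.$$
A complete trajectory is at least as informative as its reward, so $v_t(1,z)\le B_t(z)$. Equality holds for $t\le d_{\max}+1$.

### 5.1 Setting without Action Features

Suppose that all items share one prior and one noise matrix. We drop $z$ and write $\sigma=\sigma_a$.

**Theorem 1 (Linear regret rate).** *Let*
$$\kappa_t=C(1+\gamma)^{3/2}\Big(\frac{KL_t}{\log K}+L_t^2\Big).$$
*For every $t\ge1$ and $\alpha\in(0,1]$,*
$$\frac{M_K}{\sigma}\,v_t(1)\;\le\;\mathcal R_t\;\le\;(1+\alpha)\,\frac{M_K}{\sigma}\,v_t\Big(\frac{\alpha}{\kappa_t}\Big).$$
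*Moreover, every policy $\pi$ has $\mathcal R_t(\pi)\ge M_Kv_t(1)/(2\sigma)$.*

The bound has three ingredients.

- **Density of ties.** The factor $M_K/\sigma$ is the prior density, at zero, of the gap between the two best items.
- **Progressive feedback.** The delays and correlations act through $v_t$, which enters linearly.
- **Bandit feedback.** The factor $\kappa_t$ divides the number of users. By (2), Thompson sampling is within a factor $4\kappa_t$ of every policy in every batch.

**Corollary 1 (Equal batches).** *Suppose $m_t=m$ for all $t$.*

1. *For every $t$, $\mathcal R_t\le2\kappa_tM_KB_t/\sigma$.*
2. *For fixed $t\le d_{\max}+1$,*
$$\lim_{m\to\infty}\mathcal R_t=M_K\,\sigma\lim_{m\to\infty}e^{-2\,\mathrm{VoPF}(t)}.$$
3. *For every $T$,*
$$\sum_{t\le T}\mathcal R_t\le\frac{2M_K}{\sigma}\Big[\sum_{t\le d_{\max}+1}v_t(1/\kappa_t)+\frac{\kappa_T\,(r^\top Vr)(1+\log T)}{m}\Big].$$

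Part 3 is polylogarithmic in $T$. Summing (1) gives order $\sqrt T$ plus a rounding term linear in $T$.

**Remark 1 (A simple example).** Suppose the mean reward is a sum of two independent components. One is measured immediately, and the other has prior standard deviation $h$ and has not yet been measured. For large batches, (1) tends to $h\sqrt{2K\log K}$, while the regret tends to $M_Kh^2/\sigma$. With $K=200$ and $h=0.3\sigma$, these are about $13.8\sigma$ and $0.25\sigma$. Recommending at random costs about $2.75\sigma$.

The next result shows that both terms of $\kappa_t$ are needed.

**Theorem 2 (Sharpness).** *For all integers $n\ge K\ge2$, there are an instance without features, with $\sigma=\gamma=1$, and a batch $t$ with $n_t\le n$, such that*
$$\mathcal R_t\ge c\Big(\frac{K\log n}{\log K}+\log^2n\Big)M_K\,v_t(1).$$
*With the term $\log^2n$ omitted, the instance can be chosen with equal batch sizes.*

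By (2), the order of $\kappa_t$ in $K$ and $n_t$ therefore cannot be reduced. Some dependence on $\gamma$ is also unavoidable in Theorem 1. After one user with nearly noiseless, immediate feedback, $v_2(\lambda)$ is nearly zero, although $K-1$ items are untried.

**Overview of the proof.** Gaussian integration by parts shows that regret is exactly proportional to an item's expected posterior variance, conditional on that item being tied for best (Lemma 1). This variance is controlled by the item's inverse propensities under the same conditioning (Lemma 2). We rewrite these as hazard rates under the original law. A large hazard rate requires two precisely estimated items that both remain plausible winners (Lemma 3). Their true means must then be close, which is unlikely under the prior.

### 5.2 General Setting with Action Features

Given the features, let $\rho_a$ be the density of $X_a-\max_{b\ne a}X_b$ at zero. Let $\underline n_t$ be the smallest positive number among $n_t,n_{t-d_1},\dots,n_{t-d_J}$. With equal batches, $\underline n_t\ge m$, and $\underline n_t=m(t-1-d_{\max})$ once $t>d_{\max}+1$.

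**Theorem 3 (Linear rate with features).** *For every $t\ge2$,*
$$\mathbb E\sum_a\rho_a\,v_t(1,Z_a)\le\mathcal R_t\le\mathbb E\sum_a\Big[\rho_a\,v_t\Big(\frac{\sigma_a\rho_a}{CL_t^4},Z_a\Big)+\frac{CL_t^4\sigma_a}{\underline n_t}\Big].$$
*In particular,*
$$\mathcal R_t\le CKL_t^4\;\mathbb E\Big[\frac{B_t(Z_a)}{\sigma_a}+\frac{\sigma_a}{\underline n_t}\Big].$$

This bound does not involve $\gamma$. With equal batches and fixed $t$, the two sides of the first display have the same limit as $m\to\infty$.

When little has been learned, a square-root bound can be smaller than these by logarithmic factors. Such a bound also holds without rounding.

**Proposition 1 (Square-root bound).** *Let $q_a=p_{1,a}$. Then*
$$\mathcal R_t\le\sqrt{2(1+\gamma)\log K\;\mathbb E\sum_aq_a\,v_t(q_a/3,Z_a)}\le\sqrt{6(1+\gamma)K\log K\;\mathbb E[B_t(Z_a)]}.$$

## 6 Discussion

Under progressive feedback, the regret of Thompson sampling scales with the remaining variance. Exploration lowers the effective sample size but does not amplify the uncertainty caused by delay.

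Three questions remain. Our $\log^2n$ lower bound uses unequal batches. With equal batches, $\kappa_t$ is sharp when $K/\log K\ge\log n$, and otherwise a gap of at most order $\log n$ remains. Theorem 2 concerns Thompson sampling, and another policy may pay less for bandit feedback. Finally, we do not claim that the powers of $1+\gamma$ in Theorem 1 or of $L_t$ in Theorem 3 are optimal.

## Overview of Appendices

- Appendix A: Reduction to estimation error at a tie
- Appendix B: Helpful lemmas
- Appendix C: Proofs of Theorems 1 and 3, Corollary 1 and Proposition 1
- Appendix D: Proof of Theorem 2

We condition on the features throughout and average over them at the end. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

We use two standard facts about a standard normal vector $\xi$ and a Lipschitz function $f$ (Boucheron et al., 2013, Theorems 3.20 and 5.5). The Poincaré inequality states that $\mathrm{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$. Gaussian concentration states that $\mathbb Ee^{\delta(f-\mathbb Ef)}\le e^{\delta^2/2}$ when $f$ is 1-Lipschitz.

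Also, for scalar $\xi$ and an event $E$ of probability $p$,
$$\mathbb E[\xi\mid E]\le\sqrt{2\log(1/p)}.\tag{3}$$
This follows by optimizing $\delta$ in $e^{\delta\mathbb E[\xi\mid E]}\le e^{\delta^2/2}/p$.

## Appendix A. Reduction to Estimation Error at a Tie

Let $f_{t,a}$ be the posterior density of $X_a$, and define
$$D_{t,a}=\mathbb E\Big[f_{t,a}\big(\max_{b\ne a}X_b\big)\Bigm|\mathcal H_t\Big].$$
Thus $\rho_a=D_{1,a}\le1/\sigma_a$.

The *tie law* $\mathbb P^a$ is constructed as follows. Draw $(X_b)_{b\ne a}$ from the prior reweighted by $f_{1,a}(\max_{b\ne a}X_b)/\rho_a$, and set $X_a=\max_{b\ne a}X_b$. Draw $\theta$ from its prior conditional law given $X$. Then run the unchanged algorithm.

**Lemma 1 (Regret identity).** *For every nonnegative $\mathcal H_t$-measurable $W$,*
$$\rho_a\,\mathbb E^a[W]=\mathbb E[D_{t,a}W].\tag{4}$$
*Furthermore,*
$$\mathcal R_t=\sum_a\mathbb E[s_{t,a}^2D_{t,a}]=\sum_a\rho_a\,\mathbb E^a[s_{t,a}^2].\tag{5}$$
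*Without features, $\rho_a=M_K/(K\sigma)$.*

*Proof.* By Bayes' rule, the law of $\mathcal H_t$ given $X=x$ has density $\prod_bf_{t,b}(x_b)/f_{1,b}(x_b)$ with respect to its marginal law. This holds at every $x$, because the likelihood is Gaussian apart from action probabilities that do not involve $\theta$. Integrating this density against the law of $X$ under $\mathbb P^a$ gives $D_{t,a}/\rho_a$. This proves (4).

The action and $A^*$ have the same law given $\mathcal H_t$, and the action is conditionally independent of $X$. The conditional regret is therefore $\mathbb E[X_{A^*}-\mu_{t,A^*}\mid\mathcal H_t]$. Stein's identity $\int_y^\infty(x-\mu_{t,a})f_{t,a}(x)\,dx=s_{t,a}^2f_{t,a}(y)$ and posterior independence give
$$\mathbb E\big[(X_a-\mu_{t,a})\mathbf 1\{A^*=a\}\mid\mathcal H_t\big]=s_{t,a}^2D_{t,a}.\tag{6}$$
Summing over $a$ and applying (4) proves (5).

Without features, $\mathcal R_1=\sigma M_K$. The last claim follows from (5) at $t=1$ and symmetry. ∎

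For later use, the last claim can be written as
$$K(K-1)\int\phi(y)^2\,\Phi(y)^{K-2}\,dy=M_K.\tag{7}$$

## Appendix B. Helpful Lemmas

The function $F=F_z$ has four properties.

- **(F1)** It is nonincreasing, and $F(\lambda N)\le F(N)/\lambda$ for $0<\lambda\le1$. Both follow by comparing precision matrices.
- **(F2)** Its reciprocal is concave, since $1/F(N)=\min_{r^\top x=1}x^\top(\Sigma^{-1}+\sum_jN_j\ell_j\ell_j^\top)x$.
- **(F3)** It is the mean squared error of the best linear estimator:
$$F(N)=\min_w\Big\{\Big\|r-\sum_jw_j\ell_j\Big\|_\Sigma^2+\sum_{j:N_j>0}\frac{w_j^2}{N_j}\Big\}.$$
Here $\|x\|_\Sigma^2=x^\top\Sigma x$, and $w_j=0$ is required when $N_j=0$.
- **(F4)** For $\delta\ge0$, $F(N)\le(1+\delta\gamma)F(N+\delta\mathbf 1)$, since $V^{-1}\preceq\gamma\Sigma^{-1}$.

The next lemma handles the randomness of the allocation, which is what makes rounding unnecessary.

**Lemma 2 (From propensities to variance).** *Let $Q$ be the law obtained by drawing $\theta$ from any distribution and running Thompson sampling. Fix $a$, $t\ge2$, $\epsilon\in[0,1/n_t]$ and $s_0\ge0$. Suppose that*
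$$\mathbb E_Q\Big[\frac{\mathbf 1\{s_{\tau,a}\ge s_0\}}{p_{\tau,a}+\epsilon}\Big]\le\Gamma\qquad\text{for all }\tau<t.$$

*(i) If $s_0=0$, then $\mathbb E_Q[s_{t,a}^2]\le(1+\delta\gamma)\,v_t(\delta/(3\Gamma),Z_a)$ for all $\delta\in(0,1]$.*

*(ii) In general, $\mathbb E_Q[s_{t,a}^2]\le v_t(1/(6\Gamma),Z_a)+3\Gamma\sigma_a^2/\underline n_t+s_0^2$.*

*Proof.* Fix $1\le n\le n_t$. All sums run over the first $n$ users. For user $u$ in batch $\tau$, put
$$I_u=\mathbf 1\{A_u=a\},\qquad p_u=p_{\tau,a},\qquad y_u=\frac{\mathbf 1\{s_{\tau,a}\ge s_0\}}{p_u+\epsilon}.$$
Let $N=\sum I_u$ and $W=\epsilon\sum y_u+\sum(p_u-I_u)y_u$.

Posterior variances do not increase. So on $E=\{s_{t,a}\ge s_0\}$ we have $n=\sum I_uy_u+W$, and Cauchy–Schwarz gives
$$n^2\le(N+1)\Big(\sum I_uy_u^2+W^2\Big).$$
Under $Q$, the terms $(p_u-I_u)y_u$ are martingale differences. Hence $\mathbb E_Q\sum I_uy_u^2=\mathbb E_Q\sum p_uy_u^2\le n\Gamma$. Since $n\epsilon\le1$, we also have
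$$\mathbb E_QW^2\le2\,\mathbb E_Q\sum(n\epsilon^2+p_u)y_u^2\le2n\Gamma.$$
It follows that
$$\mathbb E_Q\Big[\frac{\mathbf 1_E}{N+1}\Big]\le\frac{3\Gamma}{n}.\tag{8}$$

For (i), apply (F4). Then apply (F3) with the deterministic weights that attain $v_t(\delta/(3\Gamma),Z_a)$. The claim follows from $1/(N_j+\delta)\le1/(\delta(N_j+1))$ and (8), used for each positive $n_{t-d_j}$.

For (ii), the complement of $E$ contributes at most $s_0^2$. By (8), the part of $E$ on which none of the first $\underline n_t$ users receives $a$ has probability at most $3\Gamma/\underline n_t$. The variance there is at most $\sigma_a^2$. On the rest of $E$, we have $1/N_j\le2/(N_j+1)$ whenever $n_{t-d_j}>0$. Apply (F3) with the weights attaining $v_t(1/(6\Gamma),Z_a)$, and then (8). ∎

As in Qin and Russo (2023), probability matching gives $\mathbb E[1/p_{\tau,a}\mid A^*=a]=1/q_a$. Part (i), with $\epsilon=0$ and $\delta=1$, then yields
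$$\mathbb E[s_{t,A^*}^2]\le(1+\gamma)\sum_aq_a\,v_t(q_a/3,Z_a).\tag{9}$$
This also holds trivially at $t=1$.

Under the tie law there is no such identity. By (4), we must instead bound $D_{\tau,a}/(p_{\tau,a}+\epsilon)$.

Fix $t\ge2$ and $\tau<t$, and omit the subscript $\tau$. Set
$$L=L_t,\qquad\epsilon=e^{-L}\le\frac1{2K},\qquad\beta=\sqrt{10L},\qquad\eta=e^{-\beta^2/2}=\epsilon^5.$$
Let $x_*$ be the posterior $\eta$-quantile of $\max_bX_b$, and let $\zeta_b=(x_*-\mu_b)/s_b$. Then $\prod_b\Phi(\zeta_b)=\eta$, which implies
$$\zeta_b\ge-\beta\ \text{ for all }b,\qquad\sum_b\bar\Phi(\zeta_b)\le\beta^2/2.\tag{10}$$
Call $S=\{b:\zeta_b\le\beta\}$ the set of *contenders*, and put $\chi_b=\phi(\zeta_b)/\Phi(\zeta_b)$.

**Lemma 3 (A large hazard rate needs two contenders).** *We have $\chi_b\le\beta$ for all $b$, and $\sum_{b\in S}\chi_b\le2\beta^3$. For every $a$,*
$$\frac{D_a}{p_a+\epsilon}\le\frac{\epsilon^2}{s_a}+\mathbf 1\{a\in S\}\min\Big\{\frac\beta{s_a},\ \sum_{b\in S\setminus\{a\}}\frac{\chi_b}{s_b}\Big\}.$$

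*Proof.* Since $\Phi(\zeta_b)\ge\eta$, inequality (3) gives $\chi_b\le\beta$. For $b\in S$ we also have $\chi_b\le4\beta\bar\Phi(\zeta_b)$. This is immediate if $\zeta_b\le0$. Otherwise it follows from the Mills ratio bound $\phi(x)\le(1+x)\bar\Phi(x)$ for $x\ge0$. Now (10) bounds the sum.

Let $G_a$ be the posterior distribution function of $\max_{b\ne a}X_b$. Then $D_a=\int f_a\,dG_a$ and $p_a=\int f_aG_a\,dx$. Split the first integral at $x_*$.

The part below $x_*$ is at most
$$G_a(x_*)\,\frac{\phi(\min\{\zeta_a,0\})}{s_a}\le\frac{\beta\,G_a(x_*)\Phi(\zeta_a)}{s_a}=\frac{\beta\eta}{s_a}.$$

If $a\notin S$, the part above $x_*$ is at most $\phi(\beta)/s_a\le\eta/s_a$.

If $a\in S$, expand $dG_a$ by the product rule, with one term for each $b\ne a$. Above $x_*$, a term with $b\notin S$ contributes at most $\bar\Phi(\zeta_b)/s_a\le\eta/s_a$. A term with $b\in S$ contributes at most $p_a\chi_b/s_b$, because $\phi/\Phi$ is decreasing.

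Separately, (6) gives $s_aD_a\le\beta p_a+\mathbb E(\xi-\beta)_+\le\beta p_a+\eta$ for a standard normal $\xi$.

Divide these estimates by $p_a+\epsilon$ and use $(\beta+K)\eta/\epsilon\le\epsilon^2$. ∎

Finally, let $\mathcal E$ be the event that $|X_b-\mu_b|\le\beta s_b$ for all $b$. Its posterior probability is at least $1-K\eta\ge3/4$. On $\mathcal E$,
$$X_b\le x_*+2\beta s_b\ \text{ for all }b,\qquad X_b\ge x_*-2\beta s_b\ \text{ for }b\in S.\tag{11}$$

## Appendix C. Regret Bounds

### C.1 Proof of Theorem 1

**Lower bounds.** Since $s_{t,a}^2\ge v_t(1)$, the lower bound for Thompson sampling follows from Lemma 1.

For a general policy, reveal the outcomes of every item for all earlier users, subject to the delays. The resulting posterior means are i.i.d. normal with variance $\sigma^2-v_t(1)$. No decision is better than choosing the largest of them. Hence
$$\mathcal R_t(\pi)\ge M_K\Big(\sigma-\sqrt{\sigma^2-v_t(1)}\Big)\ge\frac{M_Kv_t(1)}{2\sigma}.$$

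**Upper bound.** The case $t=1$ is immediate. Otherwise, normalize so that the $X_a$ are standard normal, and keep the notation of Lemma 3. We will show that
$$\mathbb E\sum_a\frac{D_a}{p_a+\epsilon}\le C\sqrt{1+\gamma}\;L\Big(\frac K\omega+\omega L\Big).\tag{12}$$
By (4), symmetry and $M_K\ge c\,\omega$, this verifies the hypothesis of Lemma 2 for $Q=\mathbb P^a$, $s_0=0$ and
$$\Gamma=C\sqrt{1+\gamma}\,\big(KL/\log K+L^2\big).$$
The theorem then follows from (5) and Lemma 2(i) with $\delta=\alpha/(1+\gamma)$.

*Step 1: Remove the most precisely estimated contender.* Let $a_0$ minimize $s_b$ over $S$. Put $\Psi=\sum_{b\in S\setminus\{a_0\}}1/s_b$, with $\Psi=0$ if $|S|\le1$. By (F1) and (F4),
$$s_b\ge(1+\gamma n_t)^{-1/2}\ge\delta_0:=\epsilon/\sqrt{1+\gamma}.$$
In Lemma 3, use the second entry of the minimum for $a_0$ and the first entry for all other contenders. This gives
$$\sum_a\frac{D_a}{p_a+\epsilon}\le\sqrt{1+\gamma}+2\beta\Psi.\tag{13}$$
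As $\Psi$ is determined by the history, $\mathbb E\Psi\le2\,\mathbb E[\Psi\mathbf 1_{\mathcal E}]$.

Define the gap $g_b=X_{A^*}-X_b$ and the spacing $\nu_b=\min_{b'\ne b}|X_b-X_{b'}|$. On $\mathcal E$, each $b\in S\setminus\{a_0\}$ satisfies $g_b\le2\beta(s_b+s_{A^*})$ and $\nu_b\le4\beta s_b$, by (11). Therefore
$$\Psi\mathbf 1_{\mathcal E}\le2\beta\underbrace{\sum_{b:\,g_b>1/\omega}\frac{1+s_{A^*}/s_b}{g_b}}_{\Psi_1}+4\beta\underbrace{\sum_{b:\,g_b\le1/\omega}\frac1{\max\{\nu_b,\delta_0\}}}_{\Psi_2}.\tag{14}$$

*Step 2: Items far from the best.* A change of variables and Gaussian concentration give
$$\mathbb E\,\#\{b:g_b\le\delta\}=K\int\phi(y-\delta)\Phi(y)^{K-1}dy=\mathbb Ee^{\delta X_{A^*}-\delta^2/2}\le e^{\delta\omega}.\tag{15}$$
Splitting according to whether $g_b\le\omega/4$, we obtain
$$\mathbb E\sum_{b:\,g_b>1/\omega}g_b^{-2}\le\omega^2\sqrt K+\frac{16K}{\omega^2}\le\frac{CK}{\omega^2}.$$

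For each outcome $j$, the counts of the $K$ items sum to $n_{\tau-d_j}$. So (F2) gives $\sum_bs_b^{-2}\le K/v_\tau(1/K)$ on every sample path. By (9) and (F1), $\mathbb Es_{A^*}^2\le3(1+\gamma)v_\tau(1/K)$. Multiplying these bounds,
$$\mathbb E\sum_b\frac{s_{A^*}^2}{s_b^2}\le3(1+\gamma)K.$$
Cauchy–Schwarz now yields $\mathbb E\Psi_1\le C\sqrt{1+\gamma}\,K/\omega$.

*Step 3: Items near the best.* Let $H(\delta)=\mathbb E\,\#\{b:g_b\le1/\omega,\ \nu_b\le\delta\}$. By (15), $H(\delta)\le e$ for all $\delta$.

For $\delta\le1/\omega$, take a union bound over the neighbor of $b$ and substitute $y=X_b+1/\omega$. Using $\phi(y+x)\le\phi(y)e^{|xy|}$, we get
$$H(\delta)\le2\delta K(K-1)\int\phi(y)^2e^{3|y|/\omega}\,\Phi(y)^{K-2}dy\le C\delta\omega.$$
For the last inequality, use (7) on $|y|\le2\omega$. On the complement, use $\phi(y)\le K^{-4}$ and $\omega\ge1$. It follows that
$$\mathbb E\Psi_2=\int_{\delta_0}^\infty\frac{H(\delta)}{\delta^2}\,d\delta\le C\omega\big(1+\log(1/\delta_0)\big)\le C\sqrt{1+\gamma}\,\omega L.$$

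Substituting Steps 2 and 3 into (14) and (13), with $\beta^2=10L$, proves (12). ∎

### C.2 Proof of Corollary 1

Part 1 follows from Theorem 1 with $\alpha=1$, inequality (2), and $v_t(1)\le B_t$.

For part 2, $v_t(\lambda)$ depends on $(\lambda,m)$ only through $\lambda m$, and $m/\kappa_t\to\infty$. Thus $v_t(\alpha/\kappa_t)$ has the same limit as $v_t(1)=\sigma^2e^{-2\,\mathrm{VoPF}(t)}$. Let $m\to\infty$ and then $\alpha\to0$.

For part 3, sum Theorem 1 with $\alpha=1$. For $t>d_{\max}+1$, use
$$v_t(\lambda)\le\frac{r^\top Vr}{\lambda m(t-1-d_{\max})}.\qquad∎$$

### C.3 Proof of Theorem 3

The lower bound follows from (5). For the upper bound, fix $a$. If $S$ contains $a$ and another item, let
$$\hat s=\max\Big\{s_a,\ \min_{b\in S\setminus\{a\}}s_b\Big\}.$$
Otherwise let $\hat s=\infty$. By Lemma 3, $D_a/(p_a+\epsilon)\le\epsilon^2/s_a+2\beta^3/\hat s$.

By (10) and Markov's inequality, with posterior probability at least $1/2$, the event $\mathcal E$ holds and at most $2\beta^2$ of the $X_b$ exceed $x_*$.

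Suppose this happens and $\hat s\le\delta$. By (11), the interval $[x_*-2\beta\delta,\,x_*+2\beta\delta]$ contains $X_a$ and some other $X_b$. The largest other value in that interval is among the $2\beta^2+1$ largest of $(X_b)_{b\ne a}$. So $X_a$ lies within $4\beta\delta$ of one of these values.

Under the prior, $X_a$ is independent of them and has density at most $1/\sigma_a$. Since $\hat s$ is determined by the history, we conclude that $\mathbb P(\hat s\le\delta)\le C\beta^3\delta/\sigma_a$. Therefore
$$\mathbb E\Big[\frac{\mathbf 1\{s_a\ge\epsilon\sigma_a\}D_a}{p_a+\epsilon}\Big]\le\frac\epsilon{\sigma_a}+2\beta^3\int_{\epsilon\sigma_a}^\infty\frac{\min\{1,C\beta^3\delta/\sigma_a\}}{\delta^2}\,d\delta\le\frac{CL^4}{\sigma_a}.$$

By (4), Lemma 2(ii) applies with $Q=\mathbb P^a$, $s_0=\epsilon\sigma_a$ and $\Gamma=CL^4/(\sigma_a\rho_a)$. Substitute its conclusion into (5), using $\sigma_a\rho_a\le1$ and $\epsilon^2\le1/\underline n_t$. This proves the first display of the theorem. The second follows from (2) and $v_t(1,z)\le B_t(z)$. ∎

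### C.4 Proof of Proposition 1

By (3) and (6), $s_{t,a}D_{t,a}\le p_{t,a}\sqrt{2\log(1/p_{t,a})}$. Apply Cauchy–Schwarz in (5) and bound the entropy of $(p_{t,a})_a$ by $\log K$. This gives
$$\mathcal R_t\le\sqrt{2\log K\;\mathbb E[s_{t,A^*}^2]},$$
which is the reduction used by Qin and Russo (2023). Now apply (9) and (2). ∎

## Appendix D. Proof of Theorem 2

We first record a lower bound on the hazard rate. For independent normals $X_b\sim N(\mu_b,s_b^2)$ and any $b\ne a$,
$$\frac{D_a}{p_a}\ge\frac{\mu_b-\mu_a}{s_a^2+s_b^2}.\tag{16}$$
Indeed, integrating first over $X_b$ shows that $\mathbb E[(\mu_b-X_b)\mathbf 1\{A^*=a\}]$ is $s_b^2$ times the $b$-th term in the product-rule expansion of $D_a$. It is therefore at most $s_b^2D_a$. Add (6), and use $X_a\ge X_b$ on $\{A^*=a\}$.

We use three instances. All have centered priors and $\sigma=\gamma=1$.

### D.1 One batch

Take $J=1$, $d_1=0$, $r=\Sigma=V=1$, batches of size $n$, and $t=2$. The first batch is allocated uniformly at random. By (5) and Jensen's inequality,
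$$\mathcal R_2\ge\frac{M_K}{1+n/K}\ge\frac K2\,M_Kv_2(1).\tag{17}$$

### D.2 An early signal that saturates

Let $T\ge K^{400}$ be an integer larger than a universal constant. Put $h=10\omega/\sqrt{\log T}$, so that $h^2\le1/2$. Take equal batches of size $m=T^6$, and
$$r=(1,1)^\top,\quad\Sigma=\mathrm{diag}(1-h^2,h^2),\quad V=\mathrm{diag}(1,m),\quad(d_1,d_2)=(0,T-1).$$
At $t=2T$ we have $n_t\le T^8$ and $v_t(1)\le2/T$.

Let $N_a$ count the recommendations of $a$ in batches $1,\dots,T$. Then $s_{t,a}^2\ge1/(h^{-2}+N_a/m)$. No second outcome is visible during these batches. So the law of $N_a$ given $\theta$ depends only on $\theta^{(1)}=(\theta_b^{(1)})_b$.

Let $p_a^\circ$ and $D_a^\circ$ be the analogues of $p_a$ and $D_a$ conditional on $\theta^{(1)}$. The proof of (4) also applies with $\theta^{(1)}$ in place of the history. Hence (5) and Jensen's inequality give
$$\mathcal R_t\ge\sum_a\mathbb E\Big[\frac{D_a^\circ}{h^{-2}+\mathbb E[N_a\mid\theta^{(1)}]/m}\Big].\tag{18}$$

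For $2\le\tau\le T$, we have $p_{\tau,a}=\mathbb E[p_a^\circ\mid\mathcal H_\tau]$. The map $\theta^{(1)}\mapsto p_a^\circ$ is $(1/h)$-Lipschitz, by the total variation bound for a Gaussian shift. Each first-batch count $N$ is binomial, with $\mathbb E[1/(N+1)]\le K/m$. Thus
$$\mathbb E(p_{\tau,a}-p_a^\circ)^2\le h^{-2}\sum_b\mathbb E\,\mathrm{Var}(\theta_b^{(1)}\mid\mathcal H_2)\le\frac{K^2}{h^2m}\le T^{-4}.$$
By Markov's inequality, $\mathbb E[N_a\mid\theta^{(1)}]/m\le2+Tp_a^\circ$ with probability at least $1-1/T$.

Let $y=\max_{b\ne a}\theta_b^{(1)}$. Standard Gaussian tail bounds show that, with probability at least $c$, both $\theta_a^{(1)}\in[-1,0]$ and $y\in[c\,\omega,3\omega]$. On this event, (16) gives $D_a^\circ/p_a^\circ\ge c\,\omega/h^2$.

Given $\theta^{(1)}$, all $X_b$ with $b\ne a$ lie below $y+h\omega$ with probability at least $1/2$. So on the same event,
$$p_a^\circ\ge\tfrac12\bar\Phi(5\omega/h)=\tfrac12\bar\Phi\big(\tfrac12\sqrt{\log T}\big)\ge T^{-1/2}.$$

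On the intersection of the two events, the denominator in (18) is at most $2Tp_a^\circ$. We conclude that
$$\mathcal R_t\ge\frac{cK\omega}{h^2T}\ge c\,\frac{K\log T}{\log K}\,M_Kv_t(1).\tag{19}$$

### D.3 Small batches followed by a large one

Take $J=1$, $d_1=0$ and $r=\Sigma=V=1$. Use $T$ batches of size one, followed by a batch of size $m'$ to be chosen below. Let $t=T+2$ and $l=\log T$. Assume that $K\le l^2$ and that $T$ exceeds a universal constant.

Posterior quantities without a time index refer to time $T+1$. By (4), (5) and Jensen's inequality,
$$\mathcal R_t\ge\sum_a\mathbb E\Big[\frac{D_a}{1+T+m'p_a}\Big],\qquad v_t(1)\le\frac1{m'}.\tag{20}$$

Let $A'$ be the second-best item, let $g=X_{A^*}-X_{A'}$, and define
$$\mathcal G=\big\{T^{-1/400}\le g\le T^{-1/800},\ |X_{A^*}|\le l^{1/3}\big\}.$$
The joint density of $(X_{A'},g)$ is $K(K-1)\phi(y+g)\phi(y)\Phi(y)^{K-2}$. On $\mathcal G$ we have $\phi(y+g)\ge\phi(y)/2$. The range $|y|>l^{1/3}-1$ contributes $o(1)$ to (7), since $K\le l^2$. So the density of $g$ restricted to $\mathcal G$ is at least $M_K/4$ throughout its range, and
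$$\mathbb E[g^{-1}\mathbf 1_{\mathcal G}]\ge cM_Kl.\tag{21}$$

**Lemma 4 (Recommendations of the runner-up).** *Given any $X$ in $\mathcal G$, with probability at least $1/2$, item $A'$ is recommended at most $Cl/g^2$ times in the first $T$ batches.*

*Proof.* We use the threshold argument of Agrawal and Goyal (2013). Draw each item's noise sequence in advance, and put $y_0=X_{A^*}-g/2$. Whenever $A'$ is chosen, either its sample exceeds $y_0$ or all samples are at most $y_0$.

*Rounds of the first kind.* Take a union bound over the partial noise sums of $A'$ and its $T$ sampling variables. With probability at least $1-2/T$, every sample of $A'$ drawn after $k-1$ observations is at most $X_{A'}+5\sqrt{l/k}$. There are then at most $100\,l/g^2$ rounds of the first kind.

*Rounds of the second kind.* Let $W_k$ be minus the sum of the first $k-1$ noise terms of $A^*$. After $k-1$ observations, its sample exceeds $y_0$ with probability $\bar\Phi(z_k)$, where
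$$z_k=\frac{X_{A^*}+W_k}{\sqrt k}-\frac{g\sqrt k}2.$$
If this happens while all other samples are at most $y_0$, then $A^*$ is chosen and $k$ increases. Given the noise sequences, the expected number of rounds of the second kind is therefore at most
$$U=\sum_{k\ge1}\frac{\Phi(z_k)}{\bar\Phi(z_k)}.$$

Consider the event that $W_k\le\sqrt{k(C_0+|\log(kg^2)|)}$ for all $k$. On the block $2^i\le kg^2<2^{i+1}$, the Gaussian maximal inequality bounds its failure probability by $e^{-C_0/4}2^{-(|i|-1)/4}$. Summing over $i\in\mathbb Z$ shows that the event has probability at least $7/8$ for a universal $C_0$. We bound $U$ on this event.

For $k\le g^{-2}$, use $1/\bar\Phi(z)\le Ce^{0.6z_+^2}$ and $(x+y)^2\le1.25x^2+5y^2$ to obtain
$$1/\bar\Phi(z_k)\le C(kg^2)^{-3/4}\exp(3l^{2/3}/k).$$
The terms with $k\le l$ sum to at most $Clg^{-3/2}e^{3l^{2/3}}$, which is at most $g^{-2}$ because $g\le e^{-l/800}$. The terms with $l<k\le g^{-2}$ sum to at most $Cg^{-2}$. For $k>g^{-2}$ we have $z_k\le C-g\sqrt k/4$, so these terms also sum to at most $Cg^{-2}$.

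Thus $U\le Cg^{-2}$. By Markov's inequality, there are at most $Cg^{-2}$ rounds of the second kind with probability at least $3/4$. ∎

Next, (9) gives $\mathbb Es_{A^*}^2\le6K/T$. We claim that the following statements all hold outside an event of probability at most $T^{-1/300}$.

- **(a)** $|X_a-\mu_a|\le s_a\sqrt l/10$ for all $a$. This fails with probability at most $KT^{-1/200}$.
- **(b)** $s_{A^*}\le T^{-1/4}$. This fails with probability at most $6KT^{-1/2}$.
- **(c)** $g\,p_{A'}\le T^{-1/3}$. By Proposition 1, $\mathbb E[g\,p_{A'}]\le\mathcal R_{T+1}\le\sqrt{12K\log K/T}$. So this fails with probability at most $CKT^{-1/6}$.
- **(d)** The posterior median $y$ of $\max_aX_a$ is at most $X_{A^*}+T^{-1/4}$. To see this, let $\tilde X$ be a fresh posterior draw. The Poincaré inequality gives $\mathbb E(\max\tilde X-\max X)^2\le2\,\mathbb Es_{A^*}^2$. Since $\max\tilde X\ge y$ with conditional probability $1/2$, statement (d) fails with probability at most $24KT^{-1/2}$.

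The claim follows because $K\le l^2$.

Suppose that $\mathcal G$ and (a)–(d) hold. By the definition of $y$, followed by (a) and (d),
$$p_{A'}\ge\frac12\bar\Phi\Big(\frac{y-\mu_{A'}}{s_{A'}}\Big)\ge\frac12\bar\Phi\Big(\frac{2g}{s_{A'}}+\frac{\sqrt l}{10}\Big).\tag{22}$$
By (c), $p_{A'}\le T^{-1/4}$. So the last argument of $\bar\Phi$ is at least $0.6\sqrt l$, which means $s_{A'}\le4g/\sqrt l$. By (b), $s_{A^*}\le g/\sqrt l$. Then (a) gives $\mu_{A^*}-\mu_{A'}\ge g/2$, and (16) yields
$$\frac{D_{A'}}{p_{A'}}\ge\frac l{34g}.$$

If the event of Lemma 4 also holds, then $g/s_{A'}\le C\sqrt l$. In that case (22) gives $p_{A'}\ge T^{-C_1}$ for a universal integer $C_1$. Choose $m'=T^{C_1+2}$, so that $1+T\le m'p_{A'}$. Combining (20), (21) and Lemma 4,
$$\mathcal R_t\ge\frac l{68m'}\Big(\frac12\mathbb E[g^{-1}\mathbf 1_{\mathcal G}]-T^{1/400-1/300}\Big)\ge c\,(\log T)^2M_Kv_t(1).\tag{23}$$

### D.4 Completing the proof

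Let $C_2$ be a sufficiently large universal constant. If $n\le K^{C_2}$, then $K\log n/\log K+\log^2n\le CK$, and (17) suffices.

Suppose $n>K^{C_2}$. Inequality (19) with $T=\lfloor n^{1/8}\rfloor$ gives the term $K\log n/\log K$, using equal batches.

Now put $T=\lfloor n^{1/(C_1+3)}\rfloor$. If $K>\log^2T$, then $\log^2n\le CK\log n/\log K$ and we are done. Otherwise (23) gives the term $\log^2n$, with $n_t=T+T^{C_1+2}\le n$. The larger of the two terms is at least half their sum, which proves the theorem. ∎

## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Kalkanli and A. Özgür. Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021.

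J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3):1091–1114, 1987.

C. Qin and D. Russo. Adaptive experimentation in the presence of exogenous nonstationary variation. arXiv:2202.09036, 2023.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

H. Wu and S. Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.

K. W. Zhang, T. Baldwin-McDonald, K. Ciosek, L. Maystre, and D. Russo. Impatient bandits: Optimizing for the long-term without delay. *Journal of Machine Learning Research*, 27(156):1–58, 2026. arXiv:2501.07761.
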